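# Pairwise Feature Expansion Finds Arbitrary Conjunctions in Smoothed Almost-Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Incremental feature dependency discovery (iFDD) avoids enumerating a large pool of conjunctions by joining pairs of features it has already found. Its existing guarantees do not say whether such a search ever reaches the features that a value function needs. This paper shows that a pairwise search can reach them, provided their weights are slightly random and the state bits they use are not fully predictable. All other bits may be arbitrarily dependent, the conjunctions need not form a hierarchy, and the only data are noisy episodes of a fixed policy. With $n$ state bits, the algorithm finds every relevant conjunction of width at most $k$ in time $\mathrm{poly}(n)\,k^{O(k)}$, whereas enumeration takes $n^{\Theta(k)}$. For conjunctions of any width and total weight $W$, it reaches error $\varepsilon$ in time $\mathrm{poly}(n)\,(W/\varepsilon)^{O(\log\log(W/\varepsilon))}$. Removing either assumption leads to a standard hard problem.

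## 1 Introduction

Regression trees, rule sets and tile codings all express a value function as a weighted sum of conjunctions of state bits. Fitting the weights is easy once the conjunctions are known. The difficulty is to find them among the roughly $n^k$ candidates of width $k$, all of which a matching pursuit method such as OMP-TD [Painter-Wakefield and Parr, 2012] would have to scan.

Geramifard *et al.* [2011; 2013] proposed to consider only unions of two features already in use. They proved that their algorithm, Batch-iFDD, reduces an error bound whenever one of these unions is well aligned with the Bellman error. This leaves open the question behind the approach: *if a small set of conjunctions represents the value function, can a pairwise search find it at a cost far below that of enumeration?*

In the worst case this appears impossible, because the problem contains the learning of sparse noisy parities. Those instances rely on exact cancellation among the weights, which suggests a smoothed analysis [Spielman and Teng, 2004]. The closest positive results are of three kinds.

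* **Special distributions.** Kalai *et al.* [2009] learn decision trees by greedy feature construction under perturbed product distributions. Chandrasekaran and Klivans [2025] learn $O(\log n)$-juntas under Markov random fields of logarithmic degree with perturbed external fields. Kocaoglu *et al.* [2014] perturb the coefficients, as we do, but use uniform inputs, nearly exact labels, and time exponential in the number of terms. Low-degree regression extends to further dependent distributions [Chandrasekaran *et al.*, 2026], but uses all monomials up to a given degree.
* **Hierarchy.** Bach [2009] and Abbe *et al.* [2021] exploit the presence of coarse terms beneath each fine term. A general sum of conjunctions has no such terms.
* **Queries.** Awasthi *et al.* [2013] learn sparse polynomials under all locally smooth distributions, and Erginbas *et al.* [2026] recover sparse sums of conjunctions. Both evaluate the target at states chosen by the learner.

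This paper answers the question without a parametric model of the state distribution, a hierarchy, or queries. To our knowledge, no bound of the form $n^{o(k)}$ was known in this setting.

Two obstacles arise. First, when bits are dependent, almost every candidate can be correlated with the value function, so candidates must be decorrelated before they are ranked. Second, the pool being decorrelated was itself chosen from the data. It therefore depends on the random weights, and this dependence can restore the cancellation that randomness was meant to remove. We handle the first obstacle with scores that preserve the sign of a conjunction's contribution. We handle the second by adding noise to the scores, so that each level of the search reveals only a limited number of digits of each weight. Pairing keeps the total small, since it reaches width $k$ in about $\log k$ levels.

Several tools are borrowed. Bounding a list of candidates by Parseval's identity follows Kushilevitz and Mansour [1993] and Kalai *et al.* [2009]. The linear constraints that define our scores are of the kind used in covariate balancing [Imai and Ratkovic, 2014] and multicalibration [Hébert-Johnson *et al.*, 2018]. The use of noise to limit adaptivity comes from Dwork *et al.* [2015] and Russo and Zou [2016].

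The contributions are (1) a pairwise search, Balanced-iFDD (Section 2.3), (2) a proof that it finds all relevant conjunctions of bounded width (Theorem 3.1), (3) an error guarantee for conjunctions of any width that allows misspecification (Corollary 3.6), and (4) evidence that both assumptions are needed (Section 4).

## 2 Preliminaries

This section fixes the data model and describes the algorithm. We write $[n]=\{1,\dots,n\}$, and $\log$ has base 2.

### 2.1 Reinforcement Learning

Consider a Markov decision process (MDP) with states $s\in\{0,1\}^n$, discount factor $\gamma\in[0,1)$ and a fixed policy. Its value function is $V(s)=\mathbb E[\sum_t\gamma^tr_t\mid s_0=s]$. Let $d$ be a distribution on states, such as the steady state distribution, and let $\|v\|^2=\sum_sd(s)v(s)^2$.

The learner receives a batch of independent **episodes** that start from $d$ and follow the policy for $H$ steps. From each episode we use the start state and the **return** $Y=\sum_{t<H}\gamma^tr_t$. Neither $d$ nor the transition model is known.

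### 2.2 Conjunctions and the Pair Operator

A **feature** $f$ prescribes the values of the bits in a set $I(f)\subseteq[n]$, called its **scope**. Its **width** is $|I(f)|$. We set $\phi_f(s)=1$ if $s$ has the prescribed values, and $\phi_f(s)=0$ otherwise. Our search runs over scopes and uses the pair operator of Geramifard *et al.* [2013], restricted to one size:

$$\texttt{pair}_j(\chi)=\{U\cup U' : U,U'\in\chi,\ |U\cup U'|=j\}.$$

### 2.3 Balanced-iFDD

The algorithm has three parameters: a width $k\in[n]$, a noise level $\eta\le1/2$, which we take to be a power of $1/2$, and an integer $L\ge16$ with $2^L\ge\max(n,\eta^{-k})$. Set

$$N=4^L,\qquad M=N^2,\qquad \zeta=\frac1{nM},\qquad m=2^{12L},\qquad H=\Big\lceil\frac{4L}{1-\gamma}\Big\rceil .$$

Products of vectors in $\mathbb R^m$ are entrywise, and $\mathrm{avg}$ is the mean of the entries. The basic step reduces a pool $\mathcal U$ of at most $M$ scopes to at most $N$. Write $\mathcal U_i=\{U\cap[i]:U\in\mathcal U\}$.

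**Trial$(\mathcal U,\ell)$:**

**1.** Take $m$ unused episodes. Let $x_i\in\{0,1\}^m$ hold bit $i$ of their start states, and let $Y\in\mathbb R^m$ hold their returns.

**2.** Define $z_1,\dots,z_n\in\mathbb R^m$ in order, writing $\psi_A=\prod_{i\in A}z_i$ and $\psi_\emptyset=1$. At step $i$, use a deterministic linear programming solver to look for $q\in[\eta,1-\eta]^m$ such that

$$\big|\mathrm{avg}\big((x_i-q)\,\psi_A\psi_B\big)\big|\le\zeta/2\qquad\text{for all }A,B\in\mathcal U_{i-1}.\tag{1}$$

If there is a solution, round its entries to the nearest multiples of $2^{-5L-1}$ and set $z_i=x_i-q$. Otherwise set $z_i=0$.

**3.** Define the linear map $S$ by $(Sv)_U=\frac12\mathrm{avg}(\psi_Uv)$ for $U\in\mathcal U$. Compute the scores

$$Z=SY+2^{-\ell}G,$$

where $G$ has independent standard Gaussian entries.

**4.** Return the $N$ scopes with the largest $|Z_U|$, or all of $\mathcal U$ if it has fewer.

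Let $T=\lceil\log k\rceil$ and $j_t=\min(2^t,k)$. Level $t$ of the search handles scopes of size $j_t$.

**Grow$(t,\mathcal U,\ell')$:** For each $\ell=\ell'+1,\dots,L$, compute $\chi=\text{Trial}(\mathcal U,\ell)$. If $t=T$, output every feature whose scope lies in $\chi$. Otherwise call $\text{Grow}(t+1,\texttt{pair}_{j_{t+1}}(\chi),\ell)$.

A **run** of Balanced-iFDD is the call $\text{Grow}(0,\{\{1\},\dots,\{n\}\},0)$. It tries every schedule in which the added noise decreases from one level to the next.

The trials of a run are indexed by nonempty increasing sequences in $[L]$, so there are fewer than $2^L$ of them. Every pool has at most $M$ members, and rounding keeps the linear programs of bit size $2^{O(L)}$. Counting Gaussian draws and arithmetic on scores at unit cost, a run takes time $2^{O(L)}/(1-\gamma)$.

## 3 Theoretical Results

Fix a set $F$ of features, a distribution $d$ and an arbitrary function $E$, all unknown to the learner. The value function is

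$$V=E+\sum_{f\in F}w_f\phi_f .\tag{2}$$

The weights $w$ are drawn after $F$, $d$ and $E$ are fixed. The MDP may then be any MDP with this value function that satisfies A1 below.

**Assumptions:**

**A1.** Rewards are scaled so that $|r_t|\le1-\gamma$. Hence $|V|\le1$ and $|Y|\le1$.

**A2.** For every index $i$ in the scope of a feature of $F$, we have $d(s_i=1\mid s_1,\dots,s_{i-1})\in[\eta,1-\eta]$.

**A3.** Conditionally on the other weights, each $w_f$ has a density bounded by $1/\sigma$.

Assumption A2 is the condition of Santha and Vazirani [1986], imposed on the relevant bits only. Suppose that, given the current state and all other bits of the next state, each relevant bit of the next state equals 1 with probability in $[\eta,1-\eta]$. By averaging, A2 then holds for the steady state distribution, in every ordering of the bits. No bound on the number of parents of a bit is needed, and the irrelevant bits may evolve deterministically.

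Assumption A3 is the bounded-density form of smoothed analysis [Beier and Vöcking, 2004]. It holds when arbitrary weights are perturbed independently and uniformly in intervals of length $\sigma$. Only the weights of $F$ are perturbed. Coarser features may have weight exactly zero.

**Theorem 3.1** *Assume A1–A3, and let $k\in[n]$ and $\delta\in(0,1)$. Put*

$$\Lambda=\big(256\,k\sqrt{T+1}\;\eta^{-2k}\big)^{T+1},$$

*and let $L$ be the least integer with $2^L\ge\max\{n,\ \Lambda^2(10|F|/\sigma\delta)^4\}$. Run Balanced-iFDD for each width $1,\dots,k$. With probability at least $1-\delta$ over the weights, the episodes and the added noise, the output contains every $f\in F$ of width between $1$ and $k$. The time, the number of transitions used and the size of the output are at most*

$$\mathrm{poly}\Big(n,|F|,\frac1\sigma,\frac1\delta,\frac1{1-\gamma}\Big)\cdot\eta^{-O(k\log2k)},$$

*where the degree of the polynomial and the implied constant are absolute.*

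An upper bound on $|F|$ suffices for choosing $L$. For fixed $\eta$, the last factor is polynomial in $n$ up to width $k=O(\log n/\log\log n)$.

The proof has four parts. Lemma 3.2 shows that few scores can be large, under any distribution. Lemma 3.3 shows that every subset of a relevant scope has a score that responds to the corresponding weight. Lemma 3.4 removes the sampling noise from the analysis. Theorem 3.5 then controls the dependence of the pools on the weight. When $v$ is a function on states, $Sv$ means $S$ applied to its values at the $m$ start states.

**Lemma 3.2** *In every trial, $\|Sv\|_2\le\|v\|_\infty$ for all $v$.*

**Proof** Whether or not (1) is feasible, we have $|z_i|\le1$ and

$$|\mathrm{avg}(z_i\psi_A\psi_B)|\le\zeta\qquad\text{for all }A,B\in\mathcal U_{i-1},\tag{3}$$

since rounding moves each entry of $q$ by at most $\zeta/2$. We claim that every vector $\alpha$ indexed by $\mathcal U_i$ satisfies

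$$\mathrm{avg}\Big[\Big(\sum_{A\in\mathcal U_i}\alpha_A\psi_A\Big)^2\Big]\le\|\alpha\|_2^2+i\zeta\|\alpha\|_1^2 .\tag{4}$$

This is immediate for $i=0$. For $i\ge1$, split $\alpha$ into the part $\alpha'$ on sets that omit $i$ and the part $\alpha''$ on sets that contain $i$. The sum in (4) equals $g+z_ih$, where $g$ and $h$ are combinations of $(\psi_A)_{A\in\mathcal U_{i-1}}$ with coefficients $\alpha'$ and $\alpha''$. By (3),

$$\mathrm{avg}[(g+z_ih)^2]\le\mathrm{avg}(g^2)+\mathrm{avg}(h^2)+2\zeta\|\alpha'\|_1\|\alpha''\|_1 .$$

Applying the induction hypothesis to $g$ and $h$ gives (4).

At $i=n$, the right side of (4) is at most $(1+n\zeta M)\|\alpha\|_2^2=2\|\alpha\|_2^2$. The Cauchy–Schwarz inequality gives $\alpha^\top Sv\le\frac{\sqrt2}2\|\alpha\|_2\|v\|_\infty$ for every $\alpha$, which proves the lemma. ∎

Until the proof of Theorem 3.1, fix a feature $f$ of width $k$ whose indices satisfy A2. Call the start states of a trial **good** if (1) is feasible for every $i\in I(f)$ and $\mathrm{avg}(\phi_f)\ge\eta^k/2$.

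**Lemma 3.3** *For any pool, the start states are good with probability at least $1-2\cdot2^{-3L}$. When they are good,*

$$|(S\phi_f)_U|\ge a:=\eta^{2k}/4\qquad\text{for all }U\in\mathcal U\text{ with }U\subseteq I(f).$$

**Proof** Let $i\in I(f)$, and condition on the first $i-1$ bits of all $m$ start states. This determines every $\psi_A$ in (1). The entries of $x_i$ remain independent, and by A2 their vector of means $p$ lies in $[\eta,1-\eta]^m$. By Hoeffding's inequality, $q=p$ violates a given constraint with probability at most $2e^{-m\zeta^2/2}\le2e^{-4^L/2}$. There are at most $nM^2\le2^{9L}$ constraints in all, so the total probability is below $2^{-3L}$.

Revealing the bits in order and using A2 gives

$$\eta^k\le d(\phi_f=1)\le(1-\eta)^k.\tag{5}$$

Hence $\mathrm{avg}(\phi_f)<\eta^k/2$ has probability at most $e^{-m\eta^{2k}/2}\le2^{-3L}$.

Now suppose that the start states are good. On those with $\phi_f=1$, each $z_i$ with $i\in I(f)$ has magnitude at least $\eta$, and its sign is determined by the value that $f$ prescribes for bit $i$. Thus $\psi_U$ has a constant sign and magnitude at least $\eta^k$ on these states. It follows that $|(S\phi_f)_U|\ge\frac12\eta^k\cdot\eta^k/2$. ∎

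**Insight:** The two lemmas constrain different things. The magnitudes of the $z_i$ are adjusted to decorrelate the pool, while their signs are left alone. A conjunction vanishes unless all of its literals hold, so the signs suffice to make it visible from every subset of its scope. This is why no hierarchy is needed.

An **ideal trial** draws its start states conditionally on being good, and uses the scores $Z=SV+2^{-\ell}G$. An **ideal run** uses ideal trials throughout. Both are defined for any function $V$, bounded or not, and the distribution of $S$ given the pool does not depend on $V$.

**Lemma 3.4** *For any MDP satisfying A1, the outputs of a run and an ideal run are within total variation distance $3\cdot4^{-L}$.*

**Proof** See Appendix A.

**Theorem 3.5** *Let $V_0$ be any function, let $\xi$ be standard Gaussian, and let $V=V_0+\xi\phi_f$. Then*

$$\Pr\big[\|V\|_\infty\le1\text{ and the ideal run does not output }f\big]\le\sqrt\Lambda\,2^{-L/4}+2^{1-L}.$$

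**Proof** We follow a single branch of the recursion, chosen with knowledge of $f$.

*Step 1: large scores are retained.* Call the run **calm** if every Gaussian entry that it draws has magnitude at most $3\sqrt L$. It draws at most $2^{5L}$ entries, so it fails to be calm with probability at most $2^{5L}\cdot2e^{-9L/2}\le2^{1-L}$.

In a trial with noise $2^{-\ell}$, call a score **large** if $|Z_U|>4\sqrt L\,2^{-\ell}$. In a calm run, a large score implies $|(SV)_U|>2^{-L}$. If also $\|V\|_\infty\le1$, then by Lemma 3.2 fewer than $4^L=N$ scopes satisfy this inequality. Every scope with a large score is therefore returned by its trial.

*Step 2: the branch.* Let $\mathcal B_T=\{I(f)\}$. For $t=T-1,\dots,0$, write each member of $\mathcal B_{t+1}$ as a union of two sets of size $j_t$, which may overlap, and let $\mathcal B_t$ collect these sets. This is possible because $j_t<j_{t+1}\le2j_t$. We have $|\mathcal B_t|\le2k\le N$.

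Define a sequence of ideal trials numbered $\ell=1,2,\dots$, with no upper limit, in which trial $\ell$ has noise $2^{-\ell}$. Start at level $0$ with the pool of singletons. A trial at level $t$ **succeeds** if all members of $\mathcal B_t$ have large scores.

* After a failure, keep the same level and pool.
* After a success, let $\chi$ be the returned list. If any members of $\mathcal B_t$ are missing from $\chi$, swap them in for non-members by a fixed rule. Stop if $t=T$. Otherwise move to level $t+1$ with the pool $\texttt{pair}_{j_{t+1}}(\chi)$.

The pool at level $t$ always contains $\mathcal B_t$. Let $\ell_t$ be the number of the successful trial at level $t$, and put $\ell_{-1}=0$.

As long as $\ell\le L$ and no swap has occurred, each trial in this sequence is also a trial of the ideal run. It is selected using only earlier trials of the sequence, so the two processes can be coupled to share these trials. If $\|V\|_\infty\le1$, the run is calm and $\ell_T\le L$, then by Step 1 no swap occurs and the run outputs $f$. It remains to show that

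$$\Pr[\ell_T>L]\le\sqrt\Lambda\,2^{-L/4}.\tag{6}$$

*Step 3: what the branch reveals about $\xi$.* Let $\mathcal H_\ell$ be the history of the first $\ell$ trials of the sequence, consisting of their start states and scores. Trial $r$ draws a map $S_r$, whose distribution given $\mathcal H_{r-1}$ does not depend on $\xi$. It then reveals

$$S_rV_0+\xi\,S_r\phi_f+2^{-r}G .$$

By Bayes' rule, $\xi$ given $\mathcal H_\ell$ is Gaussian. By Lemma 3.2, its inverse variance is

$$1+\sum_{r=1}^{\ell}4^r\|S_r\phi_f\|_2^2\le\sum_{r=0}^{\ell}4^r<\tfrac43\,4^\ell .\tag{7}$$

*Step 4: the duration of one level.* Condition on a history $\mathcal H_\ell$ in which $\ell_{t-1}=\ell$. This event and the pool at level $t$ are both determined by $\mathcal H_\ell$. Generate the trials $\ell+1,\ell+2,\dots$ on this pool in advance, and discard those after the first success.

Fix $i\ge1$ and $U\in\mathcal B_t$. Given $\mathcal H_\ell$ and the start states of trial $\ell+i$, the score $Z_U$ in that trial is Gaussian. By (7) and Lemma 3.3, its standard deviation is at least $a\frac{\sqrt3}2\,2^{-\ell}$. Whatever its mean, the probability that it is not large is at most

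$$\frac{8\sqrt L\,2^{-\ell-i}}{\sqrt{2\pi}\;a\frac{\sqrt3}{2}\,2^{-\ell}}\le\frac{4\sqrt L}{a}\,2^{-i}.$$

Let $D_t=\ell_t-\ell_{t-1}$. If $D_t>i$, then trial $\ell+i$ fails. A union bound over $\mathcal B_t$ gives

$$\Pr[D_t>i\mid\mathcal H_\ell]\le K2^{-i},\qquad K=\frac{8k\sqrt L}{a}=32k\sqrt L\,\eta^{-2k}.\tag{8}$$

This also holds for $i=0$, and it shows that $D_t$ is finite almost surely.

*Step 5: the duration of all levels.* By (8), $\Pr[2^{D_t}>y\mid\mathcal H_\ell]\le2K/y$ for every $y>0$. Therefore

$$\mathbb E\big[2^{D_t/2}\mid\mathcal H_\ell\big]\le\int_0^\infty\min(1,2K/u^2)\,du=\sqrt{8K}.$$

Applying this to the $T+1$ levels in turn gives $\mathbb E[2^{\ell_T/2}]\le(8K)^{(T+1)/2}$. The inequality $x\le2^x$ at $x=L/(T+1)$ gives $L^{T+1}\le(T+1)^{T+1}2^L$, and hence $(8K)^{T+1}\le\Lambda\,2^{L/2}$. By Markov's inequality,

$$\Pr[\ell_T>L]\le2^{-L/2}\big(\Lambda\,2^{L/2}\big)^{1/2},$$

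which is (6). ∎

**Proof of Theorem 3.1** Fix $f\in F$ of width $k'\in[k]$, and condition on all weights except $w_f$. Choose a state $s^*$ with $\phi_f(s^*)=1$, and let $\xi=V(s^*)$. Then $V=V_0+\xi\phi_f$ for a function $V_0$ that does not depend on $w_f$. Since $\xi$ is a translate of $w_f$, its density is at most $1/\sigma$. By A1 it takes values in a set $J\subseteq[-1,1]$ on which $\|V\|_\infty\le1$. In particular $\sigma\le2$, so $2^L\ge\Lambda^2$ and $L$ meets the requirements of Section 2.3.

Let $g(\xi)$ be the probability, given $\xi$, that the run for width $k'$ does not output $f$. The standard Gaussian density exceeds $1/5$ on $[-1,1]$, and $\Lambda$ increases with the width. Lemma 3.4 and Theorem 3.5 therefore give

$$\mathbb E\,g(\xi)\le\frac1\sigma\int_Jg(\xi)\,d\xi\le\frac5\sigma\Big(\sqrt\Lambda\,2^{-L/4}+2^{1-L}+3\cdot4^{-L}\Big)\le\frac{10\sqrt\Lambda}{\sigma}\,2^{-L/4}\le\frac\delta{|F|}.$$

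A union bound over $F$ proves the first claim. The $k$ runs cost $2^{O(L)}/(1-\gamma)$ in total, and $\Lambda=\eta^{-O(k\log2k)}$, which proves the second. ∎

**Insight:** Equation (8) says that one level uses about $\log K$ binary digits of a weight. These digits add up over the levels, and the running time is exponential in their total. If scopes grew by one index per level, the same argument would give $\eta^{-O(k^2)}$, which at $k=\Theta(\log n)$ is no better than enumeration. The gain comes from joining two discovered features, as iFDD does.

The output of Theorem 3.1 can now serve as the pool for a matching pursuit method. Wide conjunctions are rarely active, so the restriction on width can be removed.

**Corollary 3.6** *Assume A1–A3 with $\eta$ fixed, and let $W\ge1$, $0<\varepsilon\le1/4$ and $\delta\in(0,1)$. There is an algorithm that, with probability at least $1-\delta$, returns a combination $\tilde V$ of $O(W^2/\varepsilon^2)$ conjunctions such that*

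$$\|V-\tilde V\|\le\min_{\|\theta\|_1\le W}\Big\|V-\sum_{f\in F}\theta_f\phi_f\Big\|+\varepsilon .$$

*Its running time is $\mathrm{poly}\big(n,|F|,\frac1\sigma,\frac1\delta,\frac1{1-\gamma}\big)\cdot(W/\varepsilon)^{O(\log\log(W/\varepsilon))}$.*

**Proof** See Appendix B.

For example, let $V$ be a regression tree of any shape and depth with $b$ leaves, whose leaf values are perturbed by an inverse polynomial amount. Take $F$ to be the leaves and $W=b$. Under any distribution satisfying A2, the tree is learned in time $\mathrm{poly}(n)\,(b/\varepsilon)^{O(\log\log(b/\varepsilon))}$. Enumerating all conjunctions of the required width takes time $n^{O(\log(b/\varepsilon))}$.

## 4 The Role of the Assumptions

Two standard reductions indicate that Theorem 3.1 needs both A2 and A3. In each, $\gamma=0$.

**Without random weights.** Let $d$ be uniform, so that A2 holds with $\eta=1/2$. Let the reward be the $\pm1$-valued parity of $k$ unknown bits, with its sign flipped with constant probability. The value function is a sum of $2^k$ conjunctions, and finding them solves the sparse noisy parity problem. For $k=O(\log n)$, statistical query algorithms for this problem have complexity $n^{\Omega(k)}$ [Blum *et al.*, 1994]. Known improvements over enumeration, such as that of Valiant [2015], change only the constant in the exponent.

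**Without unpredictable bits.** Given a graph on $[n]$, let $d$ be uniform on the all-ones state and, for each vertex $v$, the state whose zeros are $v$ and its neighbors. Let the reward be $w$ at the all-ones state and $0$ at the others, with $w$ uniform on $[1/2,1]$.

On the support of $d$, we have $V=w\phi_f$ exactly when $f$ prescribes ones on a dominating set of the graph. Assumptions A1 and A3 hold, and episodes can be generated from the graph alone. Suppose that the conclusion of Theorem 3.1 could be obtained here in time $h(k)\,\mathrm{poly}(n)$ for some function $h$. Checking the output would give a randomized fixed-parameter algorithm for Dominating Set, which is W[2]-complete [Downey and Fellows, 1995].

Finally, a dependence of $2^{\Omega(k)}$ is unavoidable even when both assumptions hold. Under the uniform distribution, that many episodes are needed before a given conjunction of width $k$ is likely to be active even once.

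## 5 Conclusions

A search that only joins pairs of discovered scopes can find all relevant conjunctions of bounded width, with a running time whose exponent in $n$ does not depend on that width. It needs slightly random weights and some unpredictability in the relevant bits. It needs no model of the state distribution and no hierarchy among the features.

The result has limits. It concerns Balanced-iFDD, which shares the pair operator with Batch-iFDD but scores candidates differently and uses returns in place of one-step TD errors. Assumption A3 is a property of the instance, and the learner cannot create it by perturbing the rewards. The polynomial factors are large and have not been optimized, so we make no claim about practical speed.

The dependence on the width is within a factor $\log k$ of optimal in the exponent. We do not know whether this factor can be removed, which would make Corollary 3.6 polynomial.

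## A Proof of Lemma 3.4

Consider one trial with a given pool, and condition on its start states. Let $\bar Y$ be the vector of conditional means of the returns. By A1, each entry of $\bar Y$ is within $\gamma^H\le2^{-4L}$ of the value of the corresponding state. Lemma 3.2 then gives $\|S\bar Y-SV\|_2\le2^{-4L}$.

The returns are independent and $|\psi_U|\le1$, so each coordinate of $S(Y-\bar Y)$ has mean zero and variance at most $1/(4m)$. Hence

$$\mathbb E\|SY-SV\|_2\le2^{-4L}+\sqrt{M/(4m)}\le2\cdot2^{-4L}.$$

Two Gaussians with covariance $\tau^2I$ and means $\mu,\mu'$ are within total variation distance $\|\mu-\mu'\|_2/(2\tau)$. Here $\tau=2^{-\ell}\ge2^{-L}$, so replacing $SY$ by $SV$ changes the distribution of the trial by at most $2^{-3L}$. By Lemma 3.3, conditioning on good start states changes it by at most a further $2\cdot2^{-3L}$.

Couple the two runs trial by trial for as long as their returned lists agree. There are fewer than $2^L$ trials, so the outputs differ with probability at most $2^L\cdot3\cdot2^{-3L}=3\cdot4^{-L}$. ∎

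## B Proof of Corollary 3.6

Let $k=\min\{n,\lceil(2/\eta)\ln(2W/\varepsilon)\rceil\}$. Apply Theorem 3.1 with failure probability $\delta/2$, and let $\mathcal L$ consist of its output and the constant feature. Suppose that the theorem's conclusion holds.

By (5), a feature of $F$ of width greater than $k$ has norm at most $(1-\eta)^{k/2}\le\varepsilon/(2W)$. Deleting all such features changes a combination with $\|\theta\|_1\le W$ by at most $\varepsilon/2$. Write $\Phi\theta=\sum_{f\in\mathcal L}\theta_f\phi_f$. It therefore suffices to minimize $\|V-\Phi\theta\|^2$ over $\|\theta\|_1\le W$ to within $\varepsilon^2/4$.

Let $\beta=\varepsilon^2/(48W^2)$. Take $O(\beta^{-2}\log(2|\mathcal L|/\delta))$ new episodes, with a length $H$ such that $\gamma^H\le\beta/2$. By Hoeffding's inequality, with probability at least $1-\delta/2$, the empirical means of $\phi_f\phi_g$ and $Y\phi_f$ are within $\beta$ of $\mathbb E_d[\phi_f\phi_g]$ and $\mathbb E_d[V\phi_f]$ for all $f,g\in\mathcal L$. On the ball $\|\theta\|_1\le W$, the empirical squared error then differs from $\|V-\Phi\theta\|^2$ by a constant independent of $\theta$, plus a term of magnitude at most $(W^2+2W)\beta\le\varepsilon^2/16$.

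Minimize the empirical squared error over this ball by the Frank–Wolfe method, starting from zero. Each step adds the feature whose inner product with the residual is largest in magnitude. For a convex objective with curvature constant $C$, the optimality gap after $t$ steps is at most $2C/(t+2)$ [Jaggi, 2013, Theorem 1]. Here $|\Phi\theta|\le W$ on the ball, so $C\le8W^2$. After $\lceil128W^2/\varepsilon^2\rceil$ steps the gap is at most $\varepsilon^2/8$.

The excess in true squared error is thus at most $\varepsilon^2/8+2\cdot\varepsilon^2/16=\varepsilon^2/4$. For fixed $\eta$ we have $k=O(\log(W/\varepsilon))$, and the running time follows from Theorem 3.1. ∎
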